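# The Price of Dropping the Partition Function for Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

Lan, Guo and Barner reduce their PAC-Bayesian bound for Multilayer Perceptrons (MLPs) to the mean energy of the labels by treating the softmax partition function as a constant. We determine what it costs to make this step valid. An MLP with $L$ classes is replaced by another of width $W$, with unrestricted weights, and the replacement is scored with one normalizing constant for all inputs. At every depth, the worst-case loss is as follows: (i) with no extra layer it is $\log L-o(1)$, the whole distance from perfect prediction to guessing; (ii) with one extra layer it is $(\log L-2\log\log W)_+\pm O(\log\log L)$; and (iii) with two extra layers of polynomial width it vanishes. Thus one extra layer requires width $\exp(\tilde\Theta(\sqrt L))$, and at polynomial width the partition function is worth exactly two layers. We also obtain lower bounds for the z-loss and for Donsker–Varadhan estimates of mutual information.

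## 1 Introduction

A softmax classifier assigns an energy to each label and normalizes by a partition function. For the energy alone to certify good predictions, we would like a network that meets three requirements: (i) its cross entropy is small; (ii) its partition function is nearly the same at all inputs; and (iii) it is not much larger than a network that meets only (i).

Lan *et al.* [1], building on Germain *et al.* [2], state a PAC-Bayesian bound in terms of the mean energy plus the mean log partition function. They then discard the second term as a constant and use the first in all their generalization experiments. However, the partition function depends on both the input and the weights. Adding one number to every output bias changes the mean energy arbitrarily and changes no prediction. The natural repair is to pass to networks that satisfy (ii). These *self-normalized* networks are also sought in language modeling [3, 4, 5] and in mutual information estimation [6, 7]. To our knowledge, the accuracy they sacrifice has been quantified only for log-linear models [8]. Appendix A discusses earlier work.

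In this paper we find how far this repair can go. We use population averages, so that estimation error plays no role, and we rely on no theorem of [1]. First, we give two random restrictions of MLPs: one removes hidden layers, and the other turns the last hidden layer into polynomials of low degree. Next, we construct distributions that a small MLP predicts almost perfectly, but on which self-normalized MLPs are nearly useless, even if they are much wider and one layer deeper. Finally, we give constructions that match these lower bounds.

## 2 Energy Bounds

An MLP of depth $k$ has $k$ hidden layers with biases and activation $\sigma(t)=t_+=\max(t,0)$, followed by an affine layer of logits $g=(g_1,\dots,g_L)$, where $L\ge2$. Its width is the size of its largest hidden layer. Depth $0$ is softmax regression. Logarithms are natural unless a base is shown, and all input distributions are bounded.

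The energy of label $l$ is $-g_l(x)$, the partition function is $Z_g(x)=\sum_l e^{g_l(x)}$, and the Gibbs distribution is $Q_g(l|x)=e^{g_l(x)}/Z_g(x)$.

**Definition 1:** the cross entropy and the energy bound. For $(X,Y)\sim\mathcal D$, let

$$\mathcal L(g)=\mathbb E[-g_Y(X)]+\mathbb E\log Z_g(X),\qquad \mathcal B(g)=\mathbb E[-g_Y(X)]+\log\mathbb E Z_g(X).$$

Jensen's inequality gives $\mathcal L\le\mathcal B$, with equality exactly when $Z_g$ is almost surely constant. Replacing $\log Z_g(x)$ by any constant that bounds it from above gives at least $\mathcal B$. Hence a lower bound on $\mathcal B$ applies to every such repair.

A common shift of the logits leaves $\mathcal B$ unchanged. After the shift that makes $\mathbb EZ_g=1$,

$$\mathcal B(g)=\mathcal L(g)+\mathbb E\,\psi_0(\log Z_g),\qquad \psi_0(t)=e^t-1-t\ \ge\ \max(0,|t|-1).\tag{1}$$

Using the penalty $\lambda t^2$ in place of $\psi_0$ gives the z-loss objective [4, 5].

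**Definition 2:** the price of dropping the partition function. Let

$$\Gamma_j(k,L,W)=\sup_{\mathcal D,\,g^*}\ \inf_g\ \{\mathcal B(g)-\mathcal L(g^*)\},$$

where the *teacher* $g^*$ has depth $k$, the *student* $g$ has depth $k+j$, and both have width at most $W$. The input dimension is arbitrary. The student may depend on $\mathcal D$, and its weights are unrestricted.

**Theorem 1:** fix any $k\ge0$. As $L\to\infty$, uniformly in $W\ge L^4$,

$$\Gamma_0=\log L-o(1),\qquad \Gamma_1=(\log L-2\log\log W)_+\pm O(\log\log L),\qquad \Gamma_2=o(1).$$

The architecture of [1] is the case $k=2$. The proof is completed in Section 5.

## 3 Random Restrictions for Multilayer Perceptrons

In this section and the next, fix $k\ge0$, $W\ge3$ and $\alpha\in(0,1/4]$, and put

$$r=\lceil 14\log(2(k+1)W/\alpha)\rceil,\qquad \Delta=\lceil\log_2(4W/\alpha)\rceil,\qquad R=4^\Delta L.$$

We call a teacher *small* if it has depth $k$, input dimension $O(L+r^2)$, width $O(Lr+r^3)$, and parameters of magnitude at most $(Le^r)^{O(1)}$. Its width therefore depends only polylogarithmically on $W$.

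**Lemma 1:** removing $k$ layers. Let $1\le\beta\le(Le^r)^{O(1)}$. There are a small teacher $g^*$ and a random affine map $A$ from $[-2,2]^L$ to a bounded set of its inputs such that:

(i) $g^*(A(u))=\beta u$ for all $u\in[-2,2]^L$;

(ii) for every MLP $g$ of depth $k+j$ and width at most $W$, with probability at least $1-\alpha/2$ the map $g\circ A$ agrees on $[-2,2]^L$ with an MLP of depth $j$ and width at most $W$.

The proof is in Appendix B.

For the second restriction, choose a uniformly random set $T\subset\{1,\dots,L\}$ of size $\lfloor L/2\rfloor$. For $i\notin T$, choose $u_i$ independently and uniformly in $[-2,-1]$. The other coordinates are controlled by free bits $z\in\{0,1\}^T$:

$$u_i=(z_i-1)/R\qquad(i\in T).\tag{2}$$

**Lemma 2:** the last layer has low degree. Let $h$ be an MLP on $\mathbb R^L$ of depth $1$ and width at most $W$. With probability at least $1-\alpha/2$ over the restriction, every output of $h$ is a polynomial of degree at most $\Delta$ in $z\in\{0,1\}^T$.

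*Proof:* consider one neuron $\sigma(\langle w,u\rangle+b)$, and order the coordinates by decreasing $|w_i|$. Let $i^*$ be the first coordinate outside $T$. Call the $t$ coordinates before it *leading*. The event $t\ge\Delta$ requires $\Delta$ specified coordinates to lie in $T$, so its probability is at most $2^{-\Delta}$.

Fix $T$ with $t<\Delta$. If $w_{i^*}=0$, the neuron depends only on the leading bits and has degree at most $t$. Suppose $w_{i^*}\ne0$. The non-leading coordinates in $T$ contribute at most $L|w_{i^*}|/R$ in absolute value to the pre-activation. For each assignment of the leading bits, the rest of the pre-activation is $w_{i^*}u_{i^*}$ plus a term independent of $u_{i^*}$. It lies within $L|w_{i^*}|/R$ of zero with probability at most $2L/R$.

Therefore, except with probability $2^t\cdot2L/R\le2^{-\Delta}$, the leading bits determine the sign of the pre-activation. The neuron is then a function of $t$ bits times an affine function, so its degree is at most $t+1\le\Delta$. A union bound over the neurons gives failure probability at most $2W2^{-\Delta}\le\alpha/2$. ∎

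## 4 Lower Bounds for Multilayer Perceptrons

We begin with students of the same depth as the teacher.

**Theorem 2:** no extra layer. There are a distribution and a small teacher with $\mathcal L(g^*)\le\alpha$ such that every MLP $g$ of depth $k$ and width at most $W$, and every $c\in\mathbb R$, satisfy

$$\mathcal L(g)+\alpha\,\mathbb E|\log Z_g(X)-c|\ \ge\ (1-2\alpha)\log L.\tag{3}$$

In particular, $\mathcal B(g)\ge(1-2\alpha)\log L-\alpha$.

*Proof:* let $v_l$ be the $l$th unit vector minus $\mathbf 1/L$, so that $\sum_lv_l=0$. Put $t=\alpha^2$. Draw $Y$ uniformly. Independently, let $\tau=t$ with probability $1-\alpha$ and $\tau=1$ otherwise. Set $X=A(\tau v_Y)$, where $A$ is drawn independently from Lemma 1 with $\beta=\alpha^{-2}\log(L/\alpha)$. The teacher's correct logit exceeds the others by at least $\log(L/\alpha)$, so $\mathcal L(g^*)\le\alpha$.

Condition on an $A$ for which $h=g\circ A$ is affine. For $\tau\in[0,1]$ define

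$$p(\tau)=\mathbb E_Y\,h_Y(\tau v_Y),\qquad a(\tau)=\mathbb E_Y\log Z_h(\tau v_Y).$$

The function $p$ is affine, and $p\le a$. Since $\log Z_h$ is convex and $\mathbb Ev_Y=0$,

$$a(t)\ge\log Z_h(0)\ge\log L+p(0).$$

Hence $p(t)=(1-t)p(0)+tp(1)\le(1-t)(a(t)-\log L)+ta(1)$. The cross entropy given $\tau=t$ therefore satisfies

$$a(t)-p(t)\ge(1-t)\log L-t\,(a(1)-a(t)).$$

Both values of $\tau$ have probability at least $\alpha$, so $\alpha|a(1)-a(t)|\le\mathbb E[\,|\log Z_g-c|\mid A\,]$. Conditionally on $A$, the left side of (3) is thus at least $(1-\alpha)(1-\alpha^2)\log L$.

Such maps $A$ have probability at least $1-\alpha/2$, and the others contribute a nonnegative amount. This proves (3). The last claim follows from (1), because $\psi_0(s)\ge\alpha\psi_0(s)\ge\alpha|s|-\alpha$. ∎

For example, fix $k\ge1$ and take $L=2$ and $\alpha=1/W$. The teacher has width $O(\log^3W)$. Any student of width $W$ whose cross entropy beats guessing by a constant has a log partition function that fluctuates by $\Omega(W)$.

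An extra layer changes the problem, because a student need not compute the teacher's partition function. For instance, the logits $-\sum_i\sigma(g^*_i-g^*_l)$ keep every decision of the teacher and have $Z\in[1,L]$. The next theorem identifies a different obstruction: the energy cannot distinguish an input with one plausible label from an input with many.

**Theorem 3:** one extra layer. Let $\psi:\mathbb R\to[0,\infty)$ be convex, with $\psi(0)=0$ and $\psi(t)\ge|t|-\kappa$ for some $\kappa\ge1$. Let $t_0>0$ satisfy $\psi(t_0)\ge(\log L)/\alpha$. There are a distribution and a small teacher with $\mathcal L(g^*)\le2\alpha\log L+\alpha$ such that every MLP $g$ of depth $k+1$ and width at most $W$ satisfies

$$\mathcal L(g)+\mathbb E\,\psi(\log Z_g)\ \ge\ (1-3\alpha)\Big[\log\frac{\alpha L}{17\Delta^2(\log L+\kappa)}-t_0-\kappa\Big].\tag{4}$$

*Proof:* the argument has three steps.

*(i) The distribution.* Put $\theta_0=\alpha/(2\Delta^2(\log L+\kappa))$. Markov's inequality [9] states that $\max_{[0,1]}|p'|\le2\Delta^2\max_{[0,1]}|p|$ for polynomials of degree at most $\Delta$. On these polynomials, the nonzero functional $p\mapsto p(\theta_0)-p(0)$ therefore has norm at most $2\Delta^2\theta_0$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure on $[0,1]$ of the same norm. Normalizing the total variation of that measure gives a probability measure $\nu$ such that

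$$|p(\theta_0)-p(0)|\le2\Delta^2\theta_0\int|p|\,d\nu\qquad\text{whenever }\deg p\le\Delta.\tag{5}$$

Draw the following independently: the map $A$ of Lemma 1 with $\beta=R\log(L/\alpha)$, the restriction of Lemma 2, and

$$\theta\sim(1-2\alpha)\delta_0+\alpha\delta_{\theta_0}+\alpha\nu.$$

Draw $Y$ uniformly from $T$. Set $z_Y=1$, and let the other bits be independent Bernoulli$(\theta)$ variables. Define $u$ by (2), and put $X=A(u)$ and $S=\{i\in T:z_i=1\}$.

The teacher's logits are $0$ on $S$ and at most $-\log(L/\alpha)$ elsewhere, so its loss is at most $\log|S|+\alpha$. Since $|S|=1$ when $\theta=0$, the bound on $\mathcal L(g^*)$ follows.

*(ii) The mean energy is a polynomial in $\theta$.* By Lemmas 1 and 2, with probability at least $1-\alpha$ over $A$ and the restriction, all logits of $g$ have degree at most $\Delta$ in $z$. Condition on such an outcome. For $\theta\in[0,1]$ write

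$$p(\theta)=\mathbb E[g_Y\mid\theta],\qquad a(\theta)=\mathbb E[\log Z_g\mid\theta],\qquad c(\theta)=a(\theta)-p(\theta).$$

Given $Y$, a product of distinct bits has expectation $\theta^m$, where $m$ counts its factors other than $z_Y$. Thus $\deg p\le\Delta$.

The function $c$ is the conditional cross entropy. Given $\theta$ and $S$, the label is uniform on $S$. Also $|S|-1$ is binomial with parameters $|T|-1$ and $\theta$, which gives $\mathbb E[1/|S|\mid\theta]=(1-(1-\theta)^{|T|})/(|T|\theta)$ for $\theta>0$. By Jensen's inequality and $|T|\ge L/3$,

$$c(\theta_0)\ge\mathbb E[\log|S|\mid\theta_0]\ge\log(L\theta_0/3).\tag{6}$$

*(iii) Comparing $\theta=0$ with $\theta=\theta_0$.* Let $F(\theta)=c(\theta)+\mathbb E[\psi(\log Z_g)\mid\theta]\ge0$. Convexity of $\psi$ and $c\ge0$ give

$$F(\theta)\ge c(\theta)+\psi(a(\theta))\ge|p(\theta)|-\kappa.\tag{7}$$

The conditional value of the left side of (4) is

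$$\bar F=(1-2\alpha)F(0)+\alpha F(\theta_0)+\alpha\int F\,d\nu.$$

Denote the bracket in (4) by $b$. We may assume $b\ge0$, and clearly $b\le\log L$. We claim that $\bar F\ge(1-2\alpha)b$. This is immediate if $\bar F>\log L$, so suppose $\bar F\le\log L$.

By (7), $\int|p|\,d\nu\le(\log L+\kappa)/\alpha$, so (5) gives $|p(\theta_0)-p(0)|\le1$. Again by (7), $\psi(a(\theta_0))\le(\log L)/\alpha$. Since $\psi$ is convex and $\psi(0)=0$, this forces $a(\theta_0)\le t_0$. Using (6) and $6e<17$,

$$F(0)\ge-p(0)-\kappa\ge c(\theta_0)-a(\theta_0)-1-\kappa\ge\log(L\theta_0/3)-t_0-1-\kappa\ge b.$$

This proves the claim. The other outcomes of $A$ and the restriction contribute a nonnegative amount, and $(1-\alpha)(1-2\alpha)\ge1-3\alpha$. ∎

**Corollary 1:** the energy bound and the z-loss. Fix $\lambda>0$. For all sufficiently large $L$, all $k\ge0$ and all $W\ge3$, each of the following holds for some distribution and small teacher, and for all students of depth $k+1$ and width at most $W$:

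(i) $\mathcal L(g^*)\le3/\log L$, while $\mathcal B(g)\ge\log L-2\log\log W-O(\log\log L)$;

(ii) $\mathcal L(g^*)=O(\log^{2/3}L)$, while $\mathcal L(g)+\lambda\,\mathbb E(\log Z_g)^2\ge\log L-2\log\log W-O_\lambda(\log^{2/3}L)$.

*Proof:* for (i), apply (1) and Theorem 3 with $\psi=\psi_0$, $\kappa=1$, $\alpha=(\log L)^{-2}$ and $t_0=\log(2+2(\log L)/\alpha)$. This $t_0$ is admissible because $\psi_0(t)\ge e^t/2-1$. For (ii), take $\psi(t)=\lambda t^2$, $\kappa=\max(1,1/(4\lambda))$, $\alpha=(\log L)^{-1/3}$ and $t_0=\sqrt{(\log L)/(\lambda\alpha)}$. In both cases $\Delta=O(\log W\cdot\log\log L)$. ∎

The labels in both constructions are uniform. Consequently, $\log L-\mathcal B(g)$ is the Donsker–Varadhan lower bound on $I(X;Y)$ with critic $g_y(x)$, and $\log L-\mathcal L(g)$ is the Barber–Agakov lower bound [6, 7]. In Corollary 1(i), the second reaches $\log L-o(1)$ with a small network. The first stays at $O(\log\log L)$ for every critic of width polynomial in $L$, even with one more layer and infinite data.

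## 5 Matching Constructions

The following construction works for all inputs at once and does not depend on the distribution or on the size of the teacher's weights.

**Theorem 4:** normalizing an MLP. Let $g$ be any MLP, $\varepsilon\in(0,1/2]$ and $K\in[1,L]$. There are logits $g'$ such that, for all $x$ and $l$,

$$-g'_l(x)\le-\log Q_g(l|x)+\varepsilon,\qquad-\varepsilon\le\log Z_{g'}(x)\le\log K+6\varepsilon.\tag{8}$$

They can be obtained by adding to $g$ either

(i) two hidden layers of width $O(L^3\varepsilon^{-2}\log(L/\varepsilon))$, or

(ii) one hidden layer of width $\exp\big(O(\varepsilon^{-2}\log^2(L/\varepsilon)\sqrt{L/K})\big)$.

In particular, $\mathcal B(g')\le\mathcal L(g)+\log K+7\varepsilon$ for every distribution.

We use two approximation facts. First, a continuous monotone function $\mathbb R\to[0,1]$ is uniformly within $\eta$ of a $[0,1]$-valued network with $O(1/\eta)$ neurons in one hidden layer. To see this, interpolate between crossings of levels spaced $\eta$ apart, and extend by constants. The second fact is proved in Appendix C.

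**Lemma 3:** for $d\ge3$ and $\eta\in(0,1)$, the function $e^{-\|x\|^2/2}$ is within $\eta$, on all of $\mathbb R^d$, of a network with one hidden layer of width $(d/\eta)^{O(1)}$.

*Proof of Theorem 4:* put

$$I=\lceil\varepsilon^{-1}\log(L/\varepsilon)\rceil,\qquad\Lambda=I\varepsilon,\qquad H=(L+1)\Lambda,\qquad m(t)=\min(1,e^t).$$

Let $f$ be $0$ below $(1+\varepsilon)K$, $1$ above $(1+2\varepsilon)K$, and linear in between. Suppose that $\chi:\mathbb R\to[0,2]$ satisfies

$$\chi\le m+\varepsilon/L\ \text{ on }\mathbb R,\qquad\chi\ge m-\varepsilon/L\ \text{ on }(-\infty,H],\tag{9}$$

and that functions $T_{li}$ of the logits satisfy

$$\Big|T_{li}-f\Big(\sum_{j=1}^L\chi(g_j-g_l-i\varepsilon)\Big)\Big|\le\frac1I\quad\text{on }\mathbb R^L.\tag{10}$$

Define

$$-g'_l=\varepsilon\sum_{i=1}^IT_{li}+\frac1L\sum_{j=1}^L\sigma(g_j-g_l-\Lambda).\tag{11}$$

We first verify (8), and then implement $\chi$ and $T_{li}$.

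*The energy.* Write $\ell_l=-\log Q_g(l|x)$ and $N(b)=\sum_jm(g_j-b)$. If $i\varepsilon\ge\ell_l$, then $N(g_l+i\varepsilon)\le e^{\ell_l-i\varepsilon}\le K$, so the value of $f$ in (10) is $0$. The first term of (11) is therefore at most $\min(\ell_l,\Lambda)+\varepsilon$. The second is at most $(\ell_l-\Lambda)_+$, because $g_j-g_l\le\ell_l$. Hence $-g'_l\le\ell_l+\varepsilon$. Exponentiating and summing over $l$ also gives $Z_{g'}\ge e^{-\varepsilon}$.

*The partition function.* Let $b^*=\inf\{b:N(b)\le(1+3\varepsilon)K\}$, which may be $-\infty$. With the convention $N(-\infty)=L$, continuity gives $N(b^*)\le(1+3\varepsilon)K$. We claim that

$$-g'_l\ge\min\{(b^*-g_l)_+,\Lambda\}-2\varepsilon.$$

If some $g_j-g_l$ exceeds $H$, the second term of (11) is at least $\Lambda$ and the first is at least $-\varepsilon$. Otherwise, (9) shows that the value of $f$ in (10) is $1$ whenever $g_l+i\varepsilon<b^*$. There are at least $\min\{(b^*-g_l)_+,\Lambda\}/\varepsilon-1$ such indices $i$, which proves the claim. It follows that

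$$Z_{g'}\le e^{2\varepsilon}\big(N(b^*)+Le^{-\Lambda}\big)\le e^{2\varepsilon}\big((1+3\varepsilon)K+\varepsilon\big)\le Ke^{6\varepsilon}.$$

*Two layers.* Take $\chi$ to be a piecewise linear approximation of $m$ with $O(L/\varepsilon)$ neurons. The first new layer holds its $L^2I$ copies and the $L^2$ other neurons in (11). The second computes each copy of $f$ with two neurons, and passes on the nonnegative last term of (11). This proves (i).

*One layer.* We take $\chi$ to be a sum of Gaussians. Put $\tau=\varepsilon/(3L)$ and

$$m_0(t)=\min\{(m(t)-\tau)_+,\ (H+1-t)_+\}.$$

This function is $1$-Lipschitz and supported in $[\log\tau,H+1]$. It is at most $m$ everywhere and at least $m-\tau$ on $(-\infty,H]$. Let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density, put $\zeta=\tau^2/2$, and set

$$\chi(t)=\zeta\sum_{b\in\zeta\mathbb Z}m_0(b)\varphi_\tau(t-b).$$

The total variation of $b\mapsto m_0(b)\varphi_\tau(t-b)$ is at most $2/\tau$. So this Riemann sum is within $\tau$ of $m_0*\varphi_\tau$, which is within $\tau$ of $m_0$. Thus $0\le\chi\le2$ and (9) holds. Moreover, $\chi$ is a sum of $(L/\varepsilon)^{O(1)}$ functions $e^{-(t-b)^2/(2\tau^2)}$ with coefficients in $[0,1]$.

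Next we replace $f$ by a polynomial on $[0,2L]$. Under the substitution $s=L(1-\cos\vartheta)$, we have $|ds/d\vartheta|\le\sqrt{2Ls}$. The slope of $f$ is at most $1/(\varepsilon K)$ and vanishes for $s>2K$. Hence $f$ is $2\varepsilon^{-1}\sqrt{L/K}$-Lipschitz in $\vartheta$. Jackson's theorem [9] approximates an even, $2\pi$-periodic, $M$-Lipschitz function within $O(M/d)$ by a cosine polynomial of degree $d$. We obtain a polynomial $P$ with $|P-f|\le1/(2I)$ on $[0,2L]$ and degree at most $d$, where

$$3\le d=O\big(\varepsilon^{-1}I\sqrt{L/K}\big).$$

Since $|P|\le2$ on $[0,1]$, its Chebyshev coefficients on that interval have absolute value at most $4$. The shifted Chebyshev polynomial of degree $n$ has absolute coefficient sum at most $6^n$. So $P$ has absolute coefficient sum $e^{O(d)}$.

Now expand $P(\sum_j\chi(g_j-g_l-i\varepsilon))$ into products of at most $d$ Gaussians. The number of products and the sum of the absolute coefficients are both at most $(L/\varepsilon)^{O(d)}$. Each product equals $e^{-\|v\|^2/2}$ for a vector $v\in\mathbb R^d$ that is affine in the logits. Apply Lemma 3 to each product with accuracy $(L/\varepsilon)^{-Cd}$, where $C$ is a sufficiently large absolute constant. This gives (10) with one layer of width $(L/\varepsilon)^{O(d)}$. Collecting these neurons for all $l$ and $i$, together with the other neurons in (11), proves (ii). ∎

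*Proof of Theorem 1:* the zero student gives $\Gamma_j\le\log L$. Uniform labels independent of the input, with the zero teacher, give $\Gamma_j\ge0$.

Take $\alpha=(\log L)^{-2}$. For large $L$ and $W\ge L^4$, small teachers have width at most $W$. Theorem 2 and Corollary 1(i) then give the lower bounds on $\Gamma_0$ and $\Gamma_1$. Theorem 4(i) with $K=1$ and $\varepsilon=L^{-1/3}$ gives $\Gamma_2=o(1)$.

For the upper bound on $\Gamma_1$, let $K=\max\{1,\,CL\log^4L/\log^2W\}$ for a large absolute constant $C$. If $K\le L$, Theorem 4(ii) with $\varepsilon=1/2$ fits within width $W$ and gives $\Gamma_1\le\log K+4$. If $K>L$, the zero student gives the same inequality. ∎

## 6 Conclusions

The mean energy plus a single constant can be made a valid and nearly exact bound on the cross entropy of any MLP, at the cost of additional depth. For a fixed number of classes, one extra layer is sufficient and, without a superpolynomial increase in width, necessary. For many classes, one extra layer requires width $\exp(\tilde\Theta(\sqrt L))$, while two require only polynomial width. The lower bounds hold for all student weights, and hence for every training algorithm.

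The results concern cross entropy rather than accuracy, since shrinking the logits preserves all decisions and makes the partition function nearly constant. Also, our teachers have weights polynomial in $L$ and $W$ in Theorem 1. We leave open whether its lower bounds persist for superpolynomial $W$ when the teacher's weights must be polynomial in its own size.

## References

[1] X. Lan, X. Guo, K. E. Barner. PAC-Bayesian generalization bounds for multilayer perceptrons. arXiv:2006.08888, 2020.

[2] P. Germain, F. Bach, A. Lacoste, S. Lacoste-Julien. PAC-Bayesian theory meets Bayesian inference. NeurIPS, 2016.

[3] A. Mnih, Y. W. Teh. A fast and simple algorithm for training neural probabilistic language models. ICML, 2012.

[4] J. Devlin et al. Fast and robust neural network joint models for statistical machine translation. ACL, 2014.

[5] A. Chowdhery et al. PaLM: Scaling language modeling with pathways. JMLR, 2023.

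[6] M. I. Belghazi et al. Mutual information neural estimation. ICML, 2018.

[7] B. Poole, S. Ozair, A. van den Oord, A. Alemi, G. Tucker. On variational bounds of mutual information. ICML, 2019.

[8] J. Andreas, M. Rabinovich, D. Klein, M. I. Jordan. On the accuracy of self-normalized log-linear models. arXiv:1506.04147, 2015.

[9] E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.

[10] Z. Ma, M. Collins. Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. EMNLP, 2018.

[11] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

[12] I. Safran, D. Reichman, P. Valiant. How many neurons does it take to approximate the maximum? arXiv:2307.09212, 2023.

[13] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Computational Complexity, 1994.

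[14] R. Servedio. Every linear threshold function has a low-weight approximator. Computational Complexity, 2007.

[15] K. Costello, T. Tao, V. Vu. Random symmetric matrices are almost surely nonsingular. Duke Mathematical Journal, 2006.

[16] A. R. Barron. Neural net approximation. Yale Workshop on Adaptive and Learning Systems, 1992.

[17] T. D. H. van Nuland. Noncompact uniform universal approximation. Neural Networks, 2024.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix

### A Related works on self-normalization and depth

**Andreas *et al.* [8].** This is the closest study of our question. For log-linear models, it bounds the likelihood lost by self-normalization and exhibits distributions whose log partition function must have large variance. The features there are fixed. Our students may learn new features and add layers, and we obtain matching bounds at every depth.

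**Ma and Collins [10]; Poole *et al.* [7].** These papers explain that binary noise contrastive estimation and several mutual information bounds need a critic that normalizes itself, whereas ranking objectives do not. They do not bound the size of such a critic from below.

**Safran [11]; Safran *et al.* [12].** The first paper proves an exponential depth hierarchy for ReLU networks, using exact copies of a base function on many cubes. Lemma 1 is a version of that device, and we claim no priority for the idea. The second paper studies approximation of the maximum. Both concern approximation of a prescribed function. Our student need not approximate the teacher's logits, their maximum or their partition function, and in Theorem 3 it is deeper than the teacher.

**Other ingredients.** Symmetrization followed by Markov's inequality is the method of Nisan and Szegedy [13] for the OR function, and it is the source of the exponent $\sqrt L$. Ordering the weights of a gate by magnitude, as in Lemma 2, is familiar from the theory of threshold functions [14]. The decoupling in Appendix B follows Costello, Tao and Vu [15]. Lemma 3 uses Barron's sampling argument [16] and is a quantitative instance of van Nuland's approximation theorem [17].

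### B The proof of Lemma 1

Put $q=\max(2r+1,\lceil L/r\rceil)$, $M=qr$ and $\mathcal C=[-2,2]^M$. Split the $M$ coordinates into $q$ blocks of size $r$. Since $\binom q2\ge M$, we can assign to each coordinate $i$ its own unordered pair of distinct blocks. List the coordinates of these two blocks as $a(i,1),\dots,a(i,r)$ and $b(i,1),\dots,b(i,r)$. For $s\in\{\pm1\}^M$ define

$$\phi_i(s)=\frac14\sum_{n=1}^r3^{-n}s_{a(i,n)}s_{b(i,n)},\qquad\gamma=\frac{3^{-r}}{16M},\qquad A_s(v)=s+\phi(s)+\gamma v.$$

For $v\in\mathcal C$ we have $\|A_s(v)-s\|_\infty\le1/4$, so $A_s(\mathcal C)\subset\mathcal C$.

**One layer inverts every $A_s$.** If $\|x-s\|_\infty\le1/4$ and $y=x_a+x_b$, then

$$x_i=\sigma(x_i+2)-2,\qquad s_i=\sigma(2x_i+1)-\sigma(2x_i-1)-1,$$

$$s_as_b=-1+2\big[\sigma(y-\tfrac12)-\sigma(y-\tfrac32)+\sigma(-y-\tfrac12)-\sigma(-y-\tfrac32)\big].$$

Substitute these expressions into $(x-s-\phi(s))/\gamma$. The result is a network $\Phi$ with one hidden layer of width at most $M(4r+3)$ and parameters $O(1/\gamma)$. It satisfies $\Phi(A_s(v))=v$ for every $s$ and every $v\in\mathcal C$.

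**A hyperplane cuts few copies.** We show that a fixed affine function takes both signs on $A_s(\mathcal C)$ with probability at most $(3/4)^{r/4}$, for uniform $s$.

Constant functions never do. Write any other as $\langle w,x\rangle+c$, scaled so that $\|w\|_\infty=|w_i|=1$ for some $i$. If it takes both signs, then

$$G(s)=\langle w,s+\phi(s)\rangle+c\quad\text{satisfies}\quad|G(s)|\le2M\gamma=3^{-r}/8.$$

Fix all signs outside the two blocks assigned to $i$. Call the signs in these blocks $\mathbf a$ and $\mathbf b$, and let $\mathbf a',\mathbf b'$ be independent copies. Two applications of Cauchy–Schwarz show that $\Pr(|G|\le3^{-r}/8)^4$ is at most the probability that the same inequality holds at all four pairs $(\mathbf a,\mathbf b)$, $(\mathbf a',\mathbf b)$, $(\mathbf a,\mathbf b')$, $(\mathbf a',\mathbf b')$.

Only $\phi_i$ has monomials that meet both blocks. Therefore

$$G(\mathbf a,\mathbf b)-G(\mathbf a',\mathbf b)-G(\mathbf a,\mathbf b')+G(\mathbf a',\mathbf b')=w_i\sum_{n=1}^r3^{-n}\xi_n,$$

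where the variables $\xi_n=(\mathbf a_n-\mathbf a'_n)(\mathbf b_n-\mathbf b'_n)/4\in\{0,\pm1\}$ are independent and each vanishes with probability $3/4$. The sum is an integer multiple of $3^{-r}$. It is nonzero unless every $\xi_n$ vanishes, because its first nonzero term exceeds all later terms together in magnitude. The four inequalities bound its magnitude by $3^{-r}/2$, so they hold simultaneously with probability at most $(3/4)^r$. This proves the assertion.

**Iteration.** Pad $u\in[-2,2]^L$ with zeros, and put

$$A(u)=A_{s_1}\circ\cdots\circ A_{s_k}(u,0)$$

for independent uniform sign vectors $s_1,\dots,s_k$. Let $g^*$ be $\beta$ times the first $L$ coordinates of the $k$-fold composition of $\Phi$. After merging adjacent affine maps, this is a small teacher, and (i) holds.

For (ii), suppose that the first $n-1$ hidden layers of $g$, evaluated at $A_{s_1}\circ\cdots\circ A_{s_{n-1}}(v)$, are affine in $v\in\mathcal C$. The pre-activations of layer $n$ are then affine functions of $v$ that do not depend on $s_n$. Except with probability $W(3/4)^{r/4}$, none takes both signs on $A_{s_n}(\mathcal C)$, and layer $n$ is affine there too. By induction, the first $k$ layers are affine in $u$ except with probability $kW(3/4)^{r/4}\le\alpha/2$. They can then be merged into the next affine map. ∎

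### C The proof of Lemma 3

Write a standard Gaussian vector in $\mathbb R^d$ as $\rho\omega$, where $\omega$ is uniform on the sphere and $\rho$ is independent of $\omega$, with density $\pi(t)\propto t^{d-1}e^{-t^2/2}$ on $(0,\infty)$. Then

$$e^{-\|x\|^2/2}=\mathbb E_\omega\,h(\langle\omega,x\rangle),\qquad h(b)=\mathbb E\cos(\rho b).$$

The Riemann–Lebesgue lemma gives $h(\pm\infty)=0$. With $\pi_1(t)=t\pi(t)$, we have $h'(b)=-\int_0^\infty\pi_1(t)\sin(tb)\,dt$. Integrating by parts twice gives

$$|h'(b)|\le\min\{\|\pi_1\|_1,\ \|\pi_1''\|_1/b^2\}.$$

Here $\|\pi_1\|_1=\mathbb E\rho\le\sqrt d$ and

$$\pi_1''(t)=\pi(t)\big[d(d-1)/t-(2d+1)t+t^3\big].$$

Since $\mathbb E\rho^{-1}\le(d-2)^{-1/2}$ and $\mathbb E\rho^3=O(d^{3/2})$, it follows that $V=\|h'\|_1=O(d^2)$. Drawing $b$ independently with density $|h'|/V$, we obtain

$$e^{-\|x\|^2/2}=V\,\mathbb E_{\omega,b}\big[\operatorname{sgn}h'(b)\cdot\mathbf 1\{\langle\omega,x\rangle>b\}\big].$$

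For a class of sets of VC dimension $v$, the expected uniform error of empirical frequencies from $n$ samples is $O(\sqrt{v/n})$ [18]. As $x$ ranges over $\mathbb R^d$, the sets $\{(\omega,b):\langle\omega,x\rangle>b\}$ have VC dimension at most $d+1$. The same holds after intersecting them with $\{h'>0\}$ or with $\{h'<0\}$. Hence some sample of size $n=O(dV^2/\eta^2)$ gives a sum of threshold functions, with coefficients $\pm V/n$, that is within $\eta/3$ of the Gaussian on all of $\mathbb R^d$.

Convolve both functions with a centered isotropic Gaussian of standard deviation $\eta/(3\sqrt d)$. Their uniform distance does not increase. The target is $1$-Lipschitz, so it changes by at most $\eta/3$. Each threshold becomes a continuous monotone function of $\langle\omega,x\rangle$ with values in $[0,1]$. Approximate each within $\eta/(3V)$ using $O(V/\eta)$ neurons. The total error is at most $\eta$, and the width is $O(nV/\eta)=(d/\eta)^{O(1)}$. ∎
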